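# ON PACKING THE DEPENDENTS OF A 2-CNF FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of variables of a 2-CNF formula is a dependent if the clauses on these variables are unsatisfiable. Odd cycles of signed graphs and dependents of co-bicliques are special cases. This paper proves that dependents have the half-integral Erdős–Pósa property: for some function $g$, every 2-CNF formula either has $k$ dependents using each variable at most twice, or becomes satisfiable after the deletion of at most $g(k)$ variables. The same holds with clauses in place of variables. This extends Reed's theorem on odd cycles to 2-satisfiability. From it we derive an approximate König theorem for arbitrary graphs, and we determine the finite Boolean constraint languages that have an Erdős–Pósa property with bounded congestion.

**Keywords.** 2-satisfiability, signed graph, Erdős–Pósa property, half-integral packing.

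**Mathematics Subject Classification.** 05C70, 05C20, 90C09.

## 1. Introduction

Let $\Phi$ be a 2-CNF formula on a set $V$ of variables, unit clauses being allowed. For $U\subseteq V$, we denote by $\Phi[U]$ the set of clauses whose variables all lie in $U$, and we put $\Phi-Z=\Phi[V\setminus Z]$. A set $U$ is a *dependent* if $\Phi[U]$ is unsatisfiable. We denote by $\tau(\Phi)$ the minimum size of a set $Z$ such that $\Phi-Z$ is satisfiable. A *half-integral packing* of size $k$ is a list of $k$ dependents such that each variable belongs to at most two of them. (Repetitions are allowed. A packing of size $2k$ yields one made of $k$ distinct minimal dependents.)

The terminology comes from Cornaz [5], who calls an edge set of a graph dependent if it is not contained in a co-biclique, that is, in the edge set of two disjoint cliques. Take a variable $y_e$ for each edge $e$. Require $y_e=y_f$ when $e$ and $f$ share a node, and $y_e\ne y_f$ when their ends do not form a clique. The dependents of this formula are exactly those of [5]. With unit weights, the relaxation studied there reads

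$$
(P)\quad \max\{x(V):\ 0\le x\le 1,\ \ x(C)\le |C|-1 \text{ for every dependent } C\}.
$$

Its integer optimum is $|V|-\tau(\Phi)$. A half-integral packing of size $k$ gives a half-integral dual solution, which proves that $\tau(\Phi)\ge k/2$. Cornaz asks when the dependent inequalities are exact. This paper shows that, for every 2-CNF formula, their half-integral combinations already determine $\tau$ up to a function.

**Theorem 1.1.** *There is a function $g$ such that, for every $k\ge1$, every 2-CNF formula $\Phi$ has a half-integral packing of size $k$ or satisfies $\tau(\Phi)\le g(k)$.*

Relations of this kind originate with Erdős and Pósa [7]. For the formula expressing that a graph is bipartite, Theorem 1.1 is the theorem of Reed [17] on odd cycles. His theorem also covers signed graphs, and hence co-bicliques. The Escher walls of [17] have no two disjoint odd cycles and have unbounded $\tau$, so "at most two" cannot be replaced by "at most one". Reed's theorem has been extended to group-labelled graphs (see [9, 14]) and to directed odd cycles [12].

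For 2-CNF formulas, approximate fractional relations come from multicuts with symmetric demands [13], and the routing of such demands is tied to directed tree-width in [4]. Iwata, Yamaguchi and Yoshida [10] prove a half-integral min-max relation for the conflicts issued from a given partial assignment. Dependents have no such root, and to our knowledge Theorem 1.1 is new.

The proof takes place in the implication digraph. As in [12, 17, 19], a counterexample yields a highly connected part, to which we apply the directed grid theorem [11]. The difficulty is that a variable corresponds to two nodes, so that a half-integral packing in the digraph may use a variable four times. We overcome it in two steps. We first find a part of the grid that contains no two opposite literals. We then use a fractional stable matching to turn node-disjoint paths into variable-disjoint paths.

Section 2 collects the definitions and the known results that we need. Section 3 constructs dependents from a cylindrical grid. Section 4 proves Theorem 1.1, its version for clauses, and a consequence for vertex covers. Section 5 treats arbitrary Boolean constraints.

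## 2. Preliminaries

The negation of a literal $a$ is $\bar a$, and $\bar X=\{\bar a:a\in X\}$. The *implication digraph* $D$ of $\Phi$ has the literals as nodes, and has the arcs $\bar a\to b$ and $\bar b\to a$ for each clause $a\vee b$. (A unit clause is read as $a\vee a$.) For $Z\subseteq V$, the implication digraph of $\Phi-Z$ is denoted by $D-Z$.

Paths and cycles are directed. Every path from $a$ to $b$ has a *mirror* path from $\bar b$ to $\bar a$ on the same variables. If $Q$ is a set of literals or a subdigraph, then $V(Q)$ denotes the set of its *variables*. We call $Q$ *consistent* if it contains no two opposite literals.

A literal $a$ is *contradictory* in an implication digraph if $a$ and $\bar a$ lie in the same strong component. This component is then also called contradictory. By taking mirrors, it contains both literals of each of its variables.

**Lemma 2.1** ([2]). *A 2-CNF formula is unsatisfiable if and only if its implication digraph has a contradictory component.*

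**Definition 2.2.** A *cylinder* is the union of node-disjoint cycles $C_1,\dots,C_h$, with $h\ge2$, and of node-disjoint paths, called *rays*, such that:

(a) each ray meets each cycle in a nonempty path;

(b) each ray either goes from $C_1$ to $C_h$ and meets the cycles in increasing order, or goes from $C_h$ to $C_1$ and meets them in decreasing order;

(c) both directions occur.

The first node of a ray is an *entry*, and its last node is an *exit*.

A cylinder is strongly connected. An interval of at least two cycles defines a smaller cylinder, called a *band*, in which each ray is kept from its first to its last node on these cycles. Disjoint intervals define node-disjoint bands.

A node set $A$ is *well-linked* if, for all $B,B'\subseteq A$ of equal size, there are $|B|$ node-disjoint paths from $B$ to $B'$ that avoid $A\setminus(B\cup B')$. We use the directed grid theorem of Kawarabayashi and Kreutzer in its linked form.

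**Theorem 2.3** ([11], see also [12]). *For every $n\ge2$ there is an integer $N(n)$ with the following property. If a digraph has a well-linked set $A$ with $|A|\ge N(n)$, then it contains*

(i) *a cylinder with $n$ cycles and $n$ rays in each direction, and*

(ii) *a set $F$ made of one node of each cycle, with $n$ node-disjoint paths from $F$ to $A$, and $n$ node-disjoint paths from $A$ to $F$.*

(The cited result gives a cylindrical wall of order $n$, and such paths for any set of $n$ branch nodes of the wall. We choose one branch node on each cycle.)

We also need the existence of fractional stable matchings. In a multigraph, let $\delta(u)$ be the set of edges incident to a node $u$, loops included.

**Lemma 2.4** ([1]). *Let a finite multigraph be given, with a linear order $\le_u$ on each $\delta(u)$. There is a nonnegative vector $y$ on the edges such that $y(\delta(u))\le1$ for every node $u$, and every edge $e$ has an end $u$ with*

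$$
y(\{f\in\delta(u):f\le_u e\})=1. \tag{1}
$$

The result of [1] concerns hypergraphs. Loops and parallel edges are handled by adding a private node to each edge. If (1) holds at the private node of $e$, then $y_e=1$, so it holds at the true ends too.

Finally, a loopless digraph with out-degrees at most $d$ can be properly coloured with $2d+1$ colours, since each of its subgraphs has a node of total degree at most $2d$.

## 3. Dependents in a cylinder

Let $X$ be a consistent set of literals. An *$X$-conflict* is a path of $D$ from $X$ to $\bar X$. It may contain both literals of a variable. If it goes from $x$ to $\bar x'$, then its clauses imply $\bar x\vee\bar x'$. Note that a path from $X$ to $a$ and a path from $X$ to $\bar a$ yield an $X$-conflict within their variables: follow the first one, and then the mirror of the second one.

The next lemma is in the spirit of Gallai's theorem on $A$-paths [8]; see [10, 15] for related statements.

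**Lemma 3.1.** *Let $X$ be consistent and let $t\ge1$. Either there are $t$ pairwise variable-disjoint $X$-conflicts, or there is a set $Z$ of at most $40t$ variables such that $D-Z$ contains no $X$-conflict.*

*Proof.* Suppose that there is no such $Z$. By Menger's theorem there are $40t$ node-disjoint paths from $X$ to $\bar X$, and we may assume that each meets $X$ only in its first node. Add a one-node path for each unused literal of $X$. We obtain a family $\mathcal P$ of node-disjoint paths, one starting at each literal of $X$.

Define a multigraph $H$ with node set $\mathcal P$. For each variable $v$ whose two literals both lie on paths of $\mathcal P$, put an edge $e_v$ between these paths. It is a loop if the two paths coincide. The *position* of $e_v$ on an end $P$ is the last node of $P$ with variable $v$. Order $\delta(P)$ by position along $P$, earliest first, and let $y$ be given by Lemma 2.4. An edge $e$ is *positive* if $y_e>0$.

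**Claim 1.** There is a set $M$ of at least $5t$ positive edges, no two of which share an end.

*Proof.* The last literals of the $40t$ original paths give $40t$ distinct edges of $H$. A path of $\mathcal P$ is an end of at most two of them, one by its first node and one by its last node. By (1), at least $20t$ paths $P$ satisfy $y(\delta(P))=1$. So the total weight of $y$ is at least $10t$.

Let $M$ be a maximal set of positive edges without common ends. Its ends cover all the positive edges, so the total weight is at most $2|M|$. *(End of the proof of Claim 1.)*

If $P$ is an end of a positive edge, let $P^*$ be the initial segment of $P$ that stops at the position of its last positive edge.

**Claim 2.** If $P\ne Q$ and $v\in V(P^*)\cap V(Q^*)$, then $v$ is the variable of the last node of $P^*$ or of $Q^*$.

*Proof.* The paths $P$ and $Q$ are node-disjoint, so each contains exactly one literal of $v$, and $e_v$ joins them. Assume that (1) holds for $e_v$ at $P$. Then no positive edge comes after $e_v$ on $P$. Hence $P^*$ stops at the position of $e_v$. *(End of the proof of Claim 2.)*

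For $e\in M$ with ends $P$ and $Q$, possibly equal, put $U_e=V(P^*)\cup V(Q^*)$. If $e=e_v$, then $P^*\cup Q^*$ contains paths from $X$ to both literals of $v$. So there is an $X$-conflict with variables in $U_e$.

For distinct $e,f\in M$, draw an arc from $e$ to $f$ if, for some end $P$ of $e$ and some end $Q$ of $f$, the negation of the last literal of $P^*$ lies on $Q^*$. The out-degrees are at most 2, so this digraph is 5-colourable. Thus $t$ members of $M$ are pairwise nonadjacent. By Claim 2, their sets $U_e$ are pairwise disjoint. □

For the rest of the section we fix $k\ge1$, and we put

$$
s=120k,\qquad z=3s,\qquad h=8z+1,\qquad r=8s+5,\qquad n=krh. \tag{2}
$$

**Definition 3.2.** Let $Q$ be a consistent cylinder of $D$, with set of exits $X$ and set of entries $Y$.

(a) $Q$ is *out-good* if $D-(V(Q)\setminus V(X))$ has $3k$ variable-disjoint paths from $X$ to $\bar X$.

(b) $Q$ is *in-good* if $D-(V(Q)\setminus V(Y))$ has $3k$ variable-disjoint paths from $\bar Y$ to $Y$.

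**Lemma 3.3.** *If a consistent cylinder $Q$ with at least $k+2$ cycles is out-good and in-good, then $\Phi$ has a half-integral packing of size $k$.*

*Proof.* Call the paths of Definition 3.2 *out-paths* and *in-paths* respectively. An out-path from $x$ to $\bar x'$ *owns* the rays with exits $x$ and $x'$. An in-path from $\bar y$ to $y'$ owns the rays with entries $y$ and $y'$. A ray is owned by at most one out-path and by at most one in-path.

Choose $k$ out-paths. They own at most $2k$ rays, so we can choose $k$ in-paths that own none of these rays. Choose also $k$ cycles of $Q$, other than the first and the last. For $i=1,\dots,k$, let $U_i$ consist of the variables of the $i$-th out-path, of the $i$-th in-path, of the rays that they own, and of the $i$-th chosen cycle.

Suppose that an assignment satisfies $\Phi[U_i]$. Because of the in-path, one of its entries $y,y'$ is true. The ray of this entry meets the cycle, so all the literals of the cycle are true. The rays owned by the out-path meet the cycle too, so their exits $x,x'$ are both true. But the out-path implies $\bar x\vee\bar x'$. Hence $U_i$ is a dependent.

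It remains to count the sets $U_i$ that contain a variable $v$.

- If $v\notin V(Q)$, then $v$ is on at most one out-path and at most one in-path.
- If $v\in V(X\cup Y)$, then $v$ is on one ray and on no chosen cycle, since $Q$ is consistent. It is on at most one chosen path, because out-paths avoid $V(Y)$ and in-paths avoid $V(X)$.
- Otherwise $v$ is on no chosen path. By consistency it is on at most one ray and at most one cycle.

In each case $v$ belongs to at most two of the sets. □

**Theorem 3.4.** *Let $W$ be a cylinder of $D$ with $n$ cycles and $n$ rays in each direction. Assume that, for every set $Z$ of at most $z$ variables, all but at most $8z$ cycles of $W$ contain a literal that is contradictory in $D-Z$. Then $\Phi$ has a half-integral packing of size $k$.*

*Proof.* Take $k$ disjoint bands of $W$ with $rh$ cycles each. A band is strongly connected, so if it is not consistent, then its variables form a dependent. A variable has two literals, so it occurs in at most two of the bands. We are therefore done unless one of the bands, say $W_0$, is consistent.

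Take $r$ disjoint bands $Q_1,\dots,Q_r$ of $W_0$ with $h$ cycles each. Since $W_0$ is consistent, these bands are variable-disjoint, and so are the rays of $W_0$. Let $X_i$ and $Y_i$ be the sets of exits and entries of $Q_i$.

**Claim 1.** At most $4s+2$ of the bands $Q_i$ are not out-good.

*Proof.* If $Q_i$ is not out-good, then Lemma 3.1 with $t=3k$ gives a set $Z_i$ of at most $s$ variables such that

$$
D_i=D-\bigl(Z_i\cup(V(Q_i)\setminus V(X_i))\bigr)
$$

contains no $X_i$-conflict. On the indices of these bands, draw an arc from $i$ to $j\ne i$ if $Z_i$ meets $V(Q_j)$. The out-degrees are at most $s$, so $2s+1$ colours suffice. If the claim fails, there is a set $I$ of three such indices with

$$
Z_i\cap V(Q_j)=\emptyset\qquad\text{for all distinct } i,j\in I. \tag{3}
$$

For distinct $i,j\in I$, every node of $Q_j$ is reachable from $X_i$ in $D_i$. Indeed, $n>s$ rays of $W_0$ meet $Q_i$ before $Q_j$, and one of them avoids $Z_i$. Follow it from its exit of $Q_i$ until it reaches $Q_j$. After its first node, this path has no variable in $V(Q_i)$, so it lies in $D_i$. Moreover $Q_j$ is strongly connected, and it lies in $D_i$ by (3).

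Let $Z=\bigcup_{i\in I}Z_i$, and let $S$ be the set of nodes of the three bands. As $|Z|\le z$ and $h>8z$, some literal of $S$ is contradictory in $D-Z$. So $D-Z$ has a path from $S$ to $\bar S$. Take a shortest one, say $P$ from $a$ to $\bar b$, with $a,b\in S$. No internal node of $P$ is in $S\cup\bar S$.

Choose $i\in I$ such that $Q_i$ contains neither $a$ nor $b$. Then $P$ avoids $V(Q_i)$ and $Z_i$, so it lies in $D_i$. Both $a$ and $b$ are reachable from $X_i$ in $D_i$. Hence both $\bar b$ and $b$ are reachable, and $D_i$ contains an $X_i$-conflict, a contradiction. *(End of the proof of Claim 1.)*

**Claim 2.** At most $4s+2$ of the bands $Q_i$ are not in-good.

*Proof.* The mirror of $W_0$ is a consistent cylinder. The mirror of $Q_i$ is a band of it, with the same variables as $Q_i$ and with set of exits $\bar Y_i$. So $Q_i$ is in-good exactly when its mirror is out-good. A literal is contradictory in $D-Z$ exactly when its negation is. Therefore the proof of Claim 1 applies to the mirrors. *(End of the proof of Claim 2.)*

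Since $r>2(4s+2)$, some $Q_i$ is both out-good and in-good. It has $h\ge k+2$ cycles, and Lemma 3.3 applies. □

## 4. Packing and covering

We can now prove the main result. The passage from a counterexample to a well-linked set is standard (see [12, 19]), and Claim 2 below is an argument of Reed [18].

*Proof of Theorem 1.1.* We use induction on $k$, with $g(1)=0$. Let $k\ge2$. With the constants (2), put

$$
m=\max\{N(n),3z\},\qquad g(k)=2m+k\,g(k-1).
$$

Suppose that $\tau(\Phi)>g(k)$ and that $\Phi$ has no half-integral packing of size $k$.

**Claim 1.** If $|Z|\le2m$, then $D-Z$ has exactly one contradictory component.

*Proof.* Let $K_1,\dots,K_p$ be the contradictory components. We have $p\ge1$, since $\tau(\Phi)>|Z|$. The sets $V(K_i)$ are disjoint dependents, so $p<k$.

Suppose that $p\ge2$. Then no $\Phi[V(K_i)]$ has a half-integral packing of size $k-1$, since another component would extend it. By induction, each $\Phi[V(K_i)]$ becomes satisfiable after the deletion of at most $g(k-1)$ variables. Delete all these variables, together with $Z$. A contradictory component of what remains would lie inside some $K_i$, which is impossible. By Lemma 2.1, $\tau(\Phi)\le2m+k\,g(k-1)$, a contradiction. *(End of the proof of Claim 1.)*

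Denote this component by $K_Z$. By uniqueness, $K_{Z'}\subseteq K_Z$ whenever $Z\subseteq Z'$ and $|Z'|\le 2m$. In particular, if $|Z|,|Z'|\le m$, then $K_Z$ and $K_{Z'}$ intersect, as both contain $K_{Z\cup Z'}$.

Let $A$ be a smallest set of literals that meets $K_Z$ for every $Z$ with $|Z|\le m$. Then

$$
|A\cap K_Z|>m-|Z|\qquad\text{whenever } |Z|\le m. \tag{4}
$$

Otherwise $Z'=Z\cup V(A\cap K_Z)$ would have at most $m$ elements, and $K_{Z'}$ would avoid $A$. In particular $|A|>m\ge N(n)$.

**Claim 2.** $A$ is well-linked in $D$.

*Proof.* Suppose that the condition fails for $B,B'\subseteq A$, and let $A_0=A\setminus(B\cup B')$. By Menger's theorem, a node set $S$ with $|S|<|B|=|B'|$ meets every path from $B$ to $B'$ that avoids $A_0$.

Since $B\cap B'\subseteq S$, we have $|S\setminus B|<|B'\setminus B|$, and so $|A_0\cup B\cup S|<|A|$. Hence some $K_Z$ with $|Z|\le m$ avoids $A_0\cup B\cup S$. As it meets $A$, it meets $B'$. Symmetrically, some $K_{Z'}$ with $|Z'|\le m$ avoids $A_0\cup B'\cup S$ and meets $B$.

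The union $K_Z\cup K_{Z'}$ is strongly connected. So it contains a path from $B$ to $B'$ that avoids $A_0\cup S$, a contradiction. *(End of the proof of Claim 2.)*

Let the cylinder $W$ and the set $F$ be given by Theorem 2.3. Let $|Z|\le z$, so that deleting $Z$ removes at most $2z$ nodes of $D$. By (4), $|A\cap K_Z|>2z$.

All but at most $2z$ nodes of $A$ can reach $K_Z$ in $D-Z$. Indeed, any $2z+1$ nodes of $A$ are joined to $A\cap K_Z$ by node-disjoint paths, and one of these paths survives in $D-Z$.

Now consider the $n$ node-disjoint paths from $F$ to $A$. At most $2z$ of them contain a deleted node, and at most $2z$ end at a node that cannot reach $K_Z$. So all but at most $4z$ nodes of $F$ can reach $K_Z$ in $D-Z$. In the same way, all but at most $4z$ nodes of $F$ are reachable from $K_Z$.

Thus all but at most $8z$ cycles of $W$ meet $K_Z$, and every literal of $K_Z$ is contradictory in $D-Z$. Theorem 3.4 gives a half-integral packing of size $k$, a contradiction. □

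The same function $g$ serves for the deletion of clauses. In the next statement, repeated clauses count as distinct.

**Corollary 4.1.** *Every 2-CNF formula has $k$ unsatisfiable subformulas using each clause at most twice, or becomes satisfiable after the deletion of at most $g(k)$ clauses.*

*Proof.* Make $g(k)+1$ copies of each variable. For each clause $c=a\vee b$, take a new variable $y_c$, with the clauses $a'\vee y_c$ and $\bar y_c\vee b'$ for all copies $a'$ of $a$ and $b'$ of $b$. Apply Theorem 1.1 to this formula $\Phi'$.

If $U$ is a dependent of $\Phi'$, then $\{c:y_c\in U\}$ is unsatisfiable. Indeed, a satisfying assignment could be given to all the copies and then extended to these variables $y_c$. So a half-integral packing gives the first outcome.

If $\Phi'-Z$ is satisfiable and $|Z|\le g(k)$, choose a copy of each variable outside $Z$. The values of these copies satisfy every clause $c$ with $y_c\notin Z$. □

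Call a graph *König* if it has a vertex cover and a matching of the same size. A node set is *$M$-closed*, for a matching $M$, if no edge of $M$ has exactly one end in it.

**Corollary 4.2.** *Let $M$ be a maximum matching of a graph $G$. Then $G$ has a vertex cover of size at most $|M|+g(k)$, or there is a list of $k$ $M$-closed sets, using each node at most twice, each of which induces a graph that is not König.*

*Proof.* Regard the two ends of each edge of $M$ as the two literals of a variable. Regard each unmatched node $u$ as a variable, with the unit clause $\bar u$. Add the clause $u\vee v$ for each edge $uv\notin M$, and call this formula $\Phi$.

If $\Phi-Z$ is satisfiable, then the true nodes and the nodes with variable in $Z$ form a vertex cover of size at most $|M|+|Z|$.

A dependent corresponds to an $M$-closed set $U$. The edges of $M$ inside $U$ form a maximum matching of $G[U]$. A vertex cover of $G[U]$ of the same size would contain exactly one end of each of them and no unmatched node, so it would satisfy the clauses on $U$. Hence $G[U]$ is not König, and Theorem 1.1 concludes. □

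Conversely, the second outcome forces every vertex cover to have size at least $|M|+k/2$.

## 5. Boolean constraints

A *language* is a finite set $\Gamma$ of nonempty Boolean relations. A *system* over $\Gamma$ is a finite list of constraints, each applying a relation of $\Gamma$ to a tuple of variables; repetitions are allowed. We say that $\Gamma$ has the *Erdős–Pósa property with bounded congestion* if there are a constant $c$ and a function $f$ such that, for every $k$, every system either has $k$ unsatisfiable subsystems using each constraint at most $c$ times, or becomes satisfiable after the deletion of at most $f(k)$ constraints.

Consider the following types of languages.

(a) All the relations contain the all-0 tuple, or they all contain the all-1 tuple.

(b) Every relation is a conjunction of clauses with at most two literals.

(c) Every relation is a conjunction of clauses of the forms $x$, $\bar x\vee y$ and $\bar x_1\vee\dots\vee\bar x_d$; or this holds for the language obtained by exchanging 0 and 1.

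A *gadget* for a relation $R$ is a system over $\Gamma$, possibly with auxiliary variables and equalities, whose solutions project onto $R$. The next lemma is read off Post's lattice.

**Lemma 5.1** ([16], see [3, 6]). *If $\Gamma$ is of none of the types* (a), (b), (c), *then it has gadgets for all Horn relations, or for all dual Horn relations, or for all affine relations over $\mathbb F_2$ that are closed under complementation.*

**Theorem 5.2.** *A language has the Erdős–Pósa property with bounded congestion if and only if it is of type* (a), (b) *or* (c).

*Proof. Sufficiency.* For type (a), every system is satisfiable. For the other types, replace each constraint by its clauses. Returning from clauses to constraints multiplies the congestion by a constant and does not increase the number of deletions. So type (b) follows from Corollary 4.1.

For type (c), we may assume that the clauses have the displayed forms. By repeating literals, we may also assume that all the negative clauses have the same length $d$. Form a digraph with a root $o$, an arc $o\to x$ for each clause $x$, and an arc $x\to y$ for each clause $\bar x\vee y$.

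Let $J$ be a maximal set of negative clauses with the following property: for each $p\le d$ there is a family $\mathcal P_p$ of $|J|$ arc-disjoint paths from $o$, one to the $p$-th variable of each clause of $J$. A clause of $J$ and its $d$ paths form an unsatisfiable set. So if $|J|\ge k$, we have $k$ such sets with congestion at most $d$.

Suppose that $|J|<k$. Let $S_p$ be the set of nodes reachable from $o$ once the arcs of $\mathcal P_p$ are reversed. Every arc leaving $S_p$ is on a path of $\mathcal P_p$, and no arc of these paths enters $S_p$. So at most $|J|$ arcs leave $S_p$. A negative clause outside $J$ has its $p$-th variable outside $S_p$ for some $p$, since otherwise all $d$ families could be augmented.

Delete $J$ and the arcs leaving the sets $S_p$, which is fewer than $(d+1)k$ clauses in all. The remaining clauses are satisfied by making true exactly the variables still reachable from $o$.

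*Necessity.* Suppose that $\Gamma$ is of none of the three types. For each $p\ge4$, we build a system from one *hard* gadget, whose constraints are repeated $p$ times, and from *soft* gadgets, each with at most $b$ constraints, where $b$ depends only on $\Gamma$. Auxiliary variables are private to their gadget, and equalities are removed by identifying variables. The system will have two properties:

(i) it remains unsatisfiable after the deletion of fewer than $p$ constraints;

(ii) every unsatisfiable subsystem meets at least a quarter of the soft gadgets.

By (ii), a list of unsatisfiable subsystems with congestion $c$ has at most $4bc$ members. By (i), no value of $f(4bc+1)$ can then serve for all $p$. We go through the cases of Lemma 5.1.

In the Horn case, take variables $x_1,\dots,x_{2p}$. The hard gadget says that fewer than $p$ of them are true, which is a conjunction of negative clauses. The soft gadgets say $x_i=1$. Fewer than $p$ deletions leave the hard relation and more than $p$ soft gadgets intact, which gives (i). A subsystem meeting fewer than $p$ soft gadgets is satisfied by making only the corresponding $x_i$ true, which gives (ii). The dual Horn case is symmetric.

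In the affine case, take a variable $w$ and a variable $x_a$ for each column vector $a\in\mathbb F_2^p$. Write $u_a=x_a+w+1$. The soft gadgets say $u_a=0$, and the hard gadget says

$$
\sum_{a}u_a\,aa^{T}=I_p, \tag{5}
$$

where $I_p$ is the identity matrix. All these relations are affine and closed under complementation. By rank, (5) requires at least $p$ nonzero values $u_a$, which gives (i).

Now let $S$ contain less than a quarter of the vectors $a$. A nonzero function of degree at most 2 on $\mathbb F_2^p$ is nonzero on at least a quarter of the points. Hence no nonzero linear form on the symmetric matrices vanishes on all the $aa^T$ with $a\notin S$. These matrices therefore span $I_p$, and (5) has a solution that vanishes on $S$. This gives (ii). □

## Conclusion

The half-integral duality of odd cycles, which governs the dependents of co-bicliques, holds for every 2-CNF formula. Among finite Boolean languages, the only other cases with bounded congestion are the trivial ones and those of type (c), which reduce to network flows.

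Our function $g$ comes from the directed grid theorem and is very large; we do not know whether it can be taken polynomial. We also leave open whether, over larger finite domains, every language preserved by a near-unanimity operation has the Erdős–Pósa property with bounded congestion.
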